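\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{challenge}{Challenge}
\newtheorem{assumption}{Assumption}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem*{infassumption}{Informal Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{\bf E}}
\newcommand{\Var}{\mathop{\bf Var}\nolimits}
\newcommand{\Cov}{\mathop{\bf Cov}\nolimits}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\epsilon}
\newcommand{\tv}{d_{TV}}
\newcommand{\ii}{\mathrm i}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cone}{\mathtt{Cone}\,}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
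\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\title{Nearly Optimal Proper Covers for Sums of Independent Random Variables from an Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sums of at most $n$ independent integer random variables, each drawn from a unimodal $k$-parameter exponential family with infinite support. Under some structural assumptions, Kalavasis, Stavropoulos and Zampetakis (NeurIPS 2022) covered these sums within $\eps$ in total variation distance by $2^{\widetilde O(k/\eps^2)}+(n/\eps)^{O(k)}$ distributions, which may use extra terms and parameters outside the family. We give a strictly proper cover of size
\[
n\cdot\exp\big((\log(1/\eps))^{\kappa+o(1)}\big),\qquad \kappa=\min\{2k,\,k+3\},
\]
and we prove that the exponent $\kappa$ is optimal for every $k$. The upper bound needs neither their variance lower bound nor their topological assumptions. The lower bound holds for a fixed family that satisfies all of their assumptions. We also obtain a strictly proper learner that uses $O(\sqrt{\log(1/\eps)}/\eps^2)$ samples and whose running time is quasi-polynomial, instead of exponential, in $1/\eps$.
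\end{abstract}

\section{Introduction}

This paper concerns distributions of the form $X=X_1+\dots+X_n$, where the $X_i$ are independent integer random variables with infinite support and possibly different laws. Such a sum is called a SIIRV. To \emph{learn} a class of SIIRVs is to find, from samples of an unknown member $X$, a distribution within total variation distance $\eps$ of $X$. An \emph{$\eps$-cover} of the class is a set that contains such a distribution for every member. A learner or a cover is \emph{proper} if it uses only distributions from the class. A small proper cover turns a search over the class into a search over a short list, so its size governs the running time of many algorithms.

For terms with bounded support, these problems are well understood. Daskalakis and Papadimitriou \cite{DP15} found proper covers for sums of Bernoulli variables whose size is quasi-polynomial in $1/\eps$. Learners whose sample complexity does not depend on $n$ were given in \cite{DDS15,DDO13}. For terms in $\{0,\dots,m-1\}$, Diakonikolas, Kane and Stewart \cite{DKS16a} showed that the optimal cover size is $n(1/\eps)^{\Theta(m\log(1/\eps))}$, and they treated the multinomial case in \cite{DKS16b}. These bounds give nothing when the support is infinite. Some restriction on the terms is then unavoidable, by the lower bounds of \cite{DDO13,DLS18}.

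The work closest to ours is that of Kalavasis, Stavropoulos and Zampetakis \cite{KSZ22}. They take the terms from a unimodal $k$-parameter exponential family and call the sums SIIERVs. For a fixed family, their structure theorem \cite[Theorem 3.1]{KSZ22} gives a cover of size
\[
2^{\widetilde O(k/\eps^2)}+O(n^2/\eps)^k .
\]
We know of no later improvement. This leaves an exponential gap between bounded and infinite support.

\begin{challenge}[Cover Size]\label{ch:size}
Do SIIERVs have covers of size quasi-polynomial in $1/\eps$? If so, which power of $\log(1/\eps)$ belongs in the exponent?
\end{challenge}

The cover of \cite{KSZ22} is only \emph{weakly} proper: its members may have more than $n$ terms, with parameters from an enlarged space. It also requires the variance of every term to be bounded below. That paper removes this condition for geometric terms, using a Poisson approximation specific to them, and discusses why the general case is harder.

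\begin{challenge}[Strict Properness and Small Variances]\label{ch:proper}
Can SIIERVs be covered and learned without leaving the class, even when the terms may be almost deterministic?
\end{challenge}

\subsection{Our Contribution}

We answer both questions. Each term has a law $P_a(x)\propto\exp(-a\cdot T(x))$ on $\Z$. The statistic $T:\Z\to\R^k$ is common to all terms, while the parameter $a\in\cA\subseteq\R^k$ varies. Throughout,
\[
\kappa=\min\{2k,\,k+3\}.
\]

\begin{infassumption}[Assumption \ref{as:main}]
The conical hull of $\cA$ is polyhedral. On $\cA$, and on the far part of this cone, the laws are unimodal and have bounded modes, bounded fourth central moments and bounded $\Cov(T)$.
\end{infassumption}

These conditions are a strict subset of those in \cite{KSZ22}. In the next three statements the family is fixed.

\begin{inftheorem}[Proper Covering, Theorem \ref{thm:cover}]
SIIERVs with at most $n$ terms have a proper $\eps$-cover of size $n\exp((\log(1/\eps))^{\kappa+o(1)})$. If the variances are bounded below, the size improves to $O(\sqrt n/\eps^2)+\exp((\log(1/\eps))^{\kappa+o(1)})$.
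\end{inftheorem}

\begin{inftheorem}[Lower Bound, Theorem \ref{thm:lower}]
For every $k$, there is a family satisfying all the assumptions of \cite{KSZ22} for which every $\eps$-cover has size at least $\exp((\log(1/\eps))^{\kappa-o(1)})$ when $n\ge1/\eps$.
\end{inftheorem}

\begin{inftheorem}[Proper Learning, Theorem \ref{thm:learn}]
Given a net for a single term, SIIERVs can be learned properly from $O(\sqrt{\log(1/\eps)}/\eps^2)$ samples in time $n^{O(k)}\exp((\log(1/\eps))^{\kappa+o(1)})$.
\end{inftheorem}

The optimal exponents for $k=1,2,3,4,5,\dots$ are thus $2,4,6,7,8,\dots$. For comparison, the learner of \cite[Theorem 3.2]{KSZ22} is weakly proper, is stated to use $k\cdot\widetilde O(1/\eps^2)$ samples, and takes time exponential in $1/\eps^2$. Under the assumptions of that theorem, our sample bound does not depend on $k$ at all. We do not retain one feature of \cite{KSZ22}: our representatives of large variance need not be sums of identically distributed terms.

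\paragraph{Technical Contributions.}
Our first step shows that the cone condition controls almost deterministic terms. The fourth moment of a term about its mode is at most a constant times its probability of leaving the mode. This replaces the variance lower bound.

The main step shows that the low powers of the characteristic function of $P_a$, viewed as functions of $a$, are all close to one linear space of dimension about $(\log(1/\eps))^{\kappa-1}$. These powers are built from exponentials $e^{-a\cdot u}$, where $u$ is a sum of values of $T$. Each dyadic box of vectors $u$ contributes about $\log^k(1/\eps)$ dimensions. Unimodality makes $T$ a monotone curve on each side of the mode, in suitable coordinates. As a result only about $\log^2(1/\eps)$ boxes matter, however large $k$ is. Recording one coordinate per dimension costs a last factor $\log(1/\eps)$, which explains the exponent $k+3$. For the lower bound we build a statistic that uses all of these dimensions, and we detect them through the interaction of the two tails.

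Several ingredients are borrowed. The division into sparse and dense sums and the use of moment matching come from \cite{DP15,Roo00}. From \cite{DKS16a,DKS16b} we take the expansion of the logarithm of the Fourier transform, the smoothed Fourier estimator, the incremental construction of covers, and the plan of deriving packings from differences in moments. Cutting the parameter cone according to the mode is an idea of \cite{KSZ22}. Dyadic approximation of the kernel $e^{-xy}$ goes back at least to \cite{Rok88}, and \cite{HSS26} use separable approximations of a similar kernel to bound the entropy of normal scale mixtures. Our lower bound uses rational functions with geometric nodes, as in \cite{New64}.

\paragraph{Roadmap.}
Section \ref{sec:warm} isolates the moment condition and gives two consequences that need no parametric structure. Section \ref{sec:main} states the main results and proves both bounds on the cover size. The appendices contain the standard tools, the proofs for Section \ref{sec:warm}, and the proper learner.

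\section{Warm-Up: Structure and Learning of Regular Sums}\label{sec:warm}

We always take $\eps,\delta\in(0,1/10]$ and write $\ell=\log(1/\eps)$. For a class $\cS$ of distributions, let $N(\cS,\eps)$ be the least number of sets of total variation diameter at most $\eps$ that partition $\cS$. Choosing one member of each set gives a proper $\eps$-cover. A law on $\Z$ is \emph{unimodal} if its mass function is nondecreasing up to some point and nonincreasing after it. Every maximizer is called a \emph{mode}.

\begin{definition}[Regularity]
Let $K\ge1$. A unimodal law $P$ with mode $M$ is \emph{$K$-regular} if
\[
\E_{W\sim P}(W-M)^4\le Kq,\qquad\text{where } q=1-P(M).
\]
A \emph{$K$-regular sum} is a sum of independent $K$-regular variables.
\end{definition}

A regular law may have arbitrarily small variance. On the other hand, every unimodal law with fourth central moment at most $B$ and variance at least $\gamma$ is $\poly(B,1/\gamma)$-regular (Lemma \ref{lem:mode}). The next lemma, proved in Appendix \ref{app:tools}, collects the properties we use.

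\begin{lemma}\label{lem:regular}
Let $X=\sum_iX_i$ be a $K$-regular sum with mean $\mu$, variance $\sigma^2$ and characteristic function $\phi_X$. Put $\lambda=\sum_iq_i$ and $\bar\sigma^2=1+\sigma^2$.
\begin{enumerate}
\item[(a)] $\lambda/2\le\sigma^2\le K\lambda$ and $\E(X-\mu)^4\le35K\bar\sigma^4$.
\item[(b)] $|\phi_X(t)|\le\exp(-\sigma^2t^2/(\pi^2K))$ for $|t|\le\pi$.
\item[(c)] If $X'$ is another $K$-regular sum, with mean $\mu'$ and variance $\sigma'^2$, then
\[
\tv(X,X')\le C_K\,\frac{1+|\mu-\mu'|+|\sigma-\sigma'|}{\min\{\sigma,\sigma'\}},
\]
where $C_K$ depends only on $K$.
\end{enumerate}
\end{lemma}

The following two theorems adapt the Fourier method of \cite{DKS16a} to heavy tails. Their implied constants are absolute, and their proofs are in Appendix \ref{app:warm}.

\begin{theorem}[Learning Regular Sums]\label{thm:warmlearn}
Given $K,\eps,\delta$ and
\begin{equation}\label{eq:samples}
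m=O\big(\eps^{-2}\big(\sqrt{K\log(K/\eps)}+K\log(1/\delta)\big)\big)
\end{equation}
samples of a $K$-regular sum with law $P$, one can find $\widehat P:\Z\to\R$ such that $\|\widehat P-P\|_1\le\eps$ with probability at least $1-\delta$. Each value $\widehat P(x)$ can be computed in $O(m)$ operations.
\end{theorem}

\begin{theorem}[Structure of Regular Sums]\label{thm:warmcover}
The class $\cS$ of $K$-regular sums of at most $n$ terms, each with mode in $[-L,L]$, satisfies
\[
N(\cS,\eps)\le(L+K)\,n\,\exp\big(O(K\eps^{-1/4}\ell^{3/2})\big).
\]
\end{theorem}

Theorem \ref{thm:warmcover} already lowers the exponent $\widetilde O(k/\eps^2)$ of \cite{KSZ22} to $\widetilde O(\eps^{-1/4})$, uniformly in $k$. A polylogarithmic exponent requires the parametric structure.

\section{Optimal Covers and Proper Learning of SIIERVs}\label{sec:main}

\subsection{Preliminaries and Definitions}

Fix $k\ge1$, a map $T:\Z\to\R^k$ and a nonempty set $\cA\subseteq\R^k$. Let $P_a$ be the law proportional to $e^{-a\cdot T(x)}$, whenever this function is summable. Let $\cS_n(\cA)$ be the class of laws of sums of at most $n$ independent variables, each with law $P_a$ for some $a\in\cA$. We write $\cone\cA$ for the set of finite nonnegative combinations of points of $\cA$. Following \cite{KSZ22}, we put
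\[
\cA_\varrho=\cA\cup\{a\in\cone\cA:\|a\|\ge\varrho\}.
\]
In this section and in Appendix \ref{app:learn}, the positive constants $C,c$ and the constants in $O(\cdot)$ may depend on the family, including $k$. They never depend on $n$ or $\eps$, and they may change from line to line.

\subsection{Main Results}

\begin{assumption}\label{as:main}
The cone $\cone\cA$ is polyhedral. There are $\varrho,L,\Lambda>0$ and $B\ge1$ such that, for every $a\in\cA_\varrho$, the law $P_a$ is well defined and:
\begin{enumerate}
\item $P_a$ is unimodal and its modes lie in $[-L,L]$;
\item the fourth central moment of $P_a$ is at most $B$;
\item $\Cov_{W\sim P_a}(T(W))\preceq\Lambda I_k$.
\end{enumerate}
\end{assumption}

Assumption 2 of \cite{KSZ22} requires in addition that $\cA$ be closed and path-connected, that the covariance bound hold on the convex hull of $\cA_\varrho$, and that for some $\gamma>0$,
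\begin{equation}\label{eq:var}
\Var(P_a)\ge\gamma\quad\text{for all }a\in\cA. \tag{V}
\end{equation}

\begin{theorem}[Structure of SIIERVs]\label{thm:cover}
Under Assumption \ref{as:main}, for all $n$ and $\eps$,
\[
N(\cS_n(\cA),\eps)\le n\exp\big(C\ell^{\kappa}(\log\ell)^k\big).
\]
If \eqref{eq:var} also holds, then $N(\cS_n(\cA),\eps)\le C\sqrt n/\eps^2+\exp(C\ell^{\kappa}(\log\ell)^k)$. In particular, $\cS_n(\cA)$ has proper $\eps$-covers of these sizes.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $k\ge1$ there are $T:\Z\to\R^k$ and a compact box $\cA\subseteq\R^k$ that satisfy Assumption \ref{as:main} and all the additional conditions of \cite{KSZ22}, with the following property. For all sufficiently small $\eps$ and all $n\ge1/\eps$, every $\eps$-cover of $\cS_n(\cA)$, proper or not, has size at least $\exp(c\,\ell^{\kappa}/(\log\ell)^{2\kappa})$.
\end{theorem}

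Since $\cA$ can be a complicated set, an algorithm needs some access to it. In \cite{KSZ22} the time needed to discretize the parameter space is a separate parameter of the running time. We instead take the discretization as input. Call $\cB\subseteq\cA$ an \emph{$\eta$-net} if every $P_a$ with $a\in\cA$ is within total variation distance $\eta$ of some $P_b$ with $b\in\cB$. Real arithmetic, elementary functions and evaluations of $T$ have unit cost.

\begin{theorem}[Learning SIIERVs]\label{thm:learn}
Under Assumption \ref{as:main}, there is a $K$ such that every $P_a$ with $a\in\cA$ is $K$-regular. Under \eqref{eq:var} one can take $K=\poly(B,1/\gamma)$. There is an algorithm that is given $n,\eps,\delta$, the constants of the family and a $(c\eps/n)$-net $\cB$, and does the following. It draws $m$ samples, with $m$ as in \eqref{eq:samples}, from an unknown $P\in\cS_n(\cA)$. It runs in time
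\[
|\cB|\cdot\poly(n,m)\cdot\exp\big(C\ell^{\kappa}(\log\ell)^k\big),
\]
and outputs the parameters of some $Q\in\cS_n(\cA)$ such that $\tv(P,Q)\le\eps$ with probability at least $1-\delta$. A suitable net of size $O((n/\eps)^{4k})$ always exists.
\end{theorem}

\paragraph{Dependence on $n$ and sample size.}
The discrete Gaussians, with $T(x)=(x,x^2)$ and $\cA=\{a:|a_1|\le2a_2,\ \|a\|\ge1\}$, satisfy Assumption \ref{as:main}. Taking $a=(\theta-r,r)$ with $r\to\infty$ shows that every Bernoulli law lies in the closure of this family. Hence the point masses at $1,\dots,n$ lie in the closure of $\cS_n(\cA)$, and the factor $n$ in Theorem \ref{thm:cover} is needed. Learning sums of arbitrarily many Bernoulli variables takes $\Omega(\sqrt\ell/\eps^2)$ samples \cite[Theorem 1.2]{DKS16a}, so the dependence of \eqref{eq:samples} on $\eps$ is optimal for this family. Under \eqref{eq:var}, order $\sqrt n$ is needed whenever some $P_a$ has nonzero mean. Indeed, by Chebyshev's inequality, the sums of $j\lceil C\sqrt n\rceil\le n$ copies of $P_a$ are pairwise at distance at least $1/2$.

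\subsection{Linearizing an Exponential Family}\label{sec:linear}

We first choose coordinates in which the statistic is monotone on each side of the mode.

\begin{lemma}[Charts]\label{lem:charts}
Under Assumption \ref{as:main}, $\cA$ can be partitioned into finitely many \emph{charts} with the following properties. Each chart has a common mode $M$, a sign $\xi\in\{\pm1\}$, a map $v:\Z\to[0,\infty)^k$ and a map $a\mapsto\alpha\in[0,\infty)^k$ such that
\[
w_a(x):=P_a(M+x)/P_a(M)=e^{-\alpha\cdot v(x)}.
\]
Put $u(x)=v(x)-v(\xi)$ for $x\ne0$. For all $i,j\in[k]$ and all $a$ in the chart:
\begin{enumerate}
\item[(i)] $u_j$ is nonnegative, and is nondecreasing in $|x|$ on each side of $0$. The nonzero values of $u_j$ and $v_j$ are at least $c$.
\item[(ii)] $\|\alpha\|_1\ge c$.
\item[(iii)] $\sum_xx^4w_a(x)\le Cw_a(\xi)$.
\item[(iv)] $v_i(x)^2w_a(x)\le C$ and $v_i(x)^2\le Ce^{v_j(x)}$ for all $x$.
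\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $M\in[-L,L]$ and a sign $\xi$, consider the set of $a\in\cone\cA$ such that
\[
a\cdot T(M)\le a\cdot T(y)\ \text{ for all integers }|y|\le L,\qquad a\cdot T(M+\xi)\le a\cdot T(M-\xi).
\]
These sets are finitely many polyhedral cones that cover $\cA$. If $a\in\cA_\varrho$ lies in the cone of $(M,\xi)$, then $M$ is a mode of $P_a$. By the Minkowski--Weyl and Carath\'eodory theorems, each nonzero cone is a finite union of cones with generators $z_1,\dots,z_k$, where repetitions are allowed. Scale the generators to norm $\varrho$, so that $z_j\in\cA_\varrho$. Assign each $a\in\cA$ to one such cone that contains it, fix a representation $a=\sum_j\alpha_jz_j$ with $\alpha\ge0$, and set
\[
v_j(x)=z_j\cdot(T(M+x)-T(M)).
\]

The law $P_{z_j}$ is unimodal with mode $M$, and $M+\xi$ is a heaviest neighbor of $M$. Also $v_j(x)\to\infty$ as $|x|\to\infty$, so $u_j$ and $v_j$ take finitely many values below $1$. This proves (i).

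By Lemma \ref{lem:mode}, there are constants $p\in(0,1)$ and $C_0$ such that
\begin{equation}\label{eq:abs}
P_a(M)\ge p,\qquad \sum_xx^4w_a(x)\le C_0,
\end{equation}
both for $a$ in the chart and for $a=z_j$. Fix an integer $x_0$ with $x_0^4\ge eC_0$. Then $\alpha\cdot v(x_0)\ge1$, which gives (ii).

For (iii), suppose first that $\|\alpha\|_1\le1$. Then $w_a(\xi)\ge\exp(-\max_jv_j(\xi))$, and \eqref{eq:abs} suffices. If instead $\|\alpha\|_1>1$, then $\alpha\cdot u(x)\ge\min_ju_j(x)$ for $x\ne0$. Hence
\[
\frac{w_a(x)}{w_a(\xi)}\le\sum_je^{-u_j(x)}=\sum_je^{v_j(\xi)}w_{z_j}(x),
\]
and we apply \eqref{eq:abs} to the generators.

For (iv), write the variance of $z_i\cdot T(W)$ as half the expected squared difference of two independent copies. Keeping only the pairs $(M,M+x)$ and $(M+x,M)$ gives
\[
p^2w_a(x)v_i(x)^2\le\Var_{W\sim P_a}(z_i\cdot T(W))\le\Lambda\varrho^2.
\]
This holds for $a$ in the chart and for $a=z_j$, which gives both inequalities.
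\end{proof}

Let $q_a=1-P_a(M)$. Part (iii) and \eqref{eq:abs} give
\begin{equation}\label{eq:q}
p\,w_a(\xi)\le q_a\le Cw_a(\xi),\qquad \E_{W\sim P_a}(W-M)^4\le CP_a(M+\xi)\le Cq_a.
\end{equation}
So the whole family is $K$-regular for some $K$, which we now fix.

For the rest of this subsection we work in one chart. Bounded complex functions on the chart carry the supremum norm. For a tuple $\mathbf x=(x_1,\dots,x_r)$ of nonzero integers with $r\ge1$, define
\[
f_{\mathbf x}(a)=\frac{w_a(x_1)\cdots w_a(x_r)}{w_a(\xi)}=e^{-\alpha\cdot u(\mathbf x)},
\qquad u(\mathbf x)=\sum_{l=1}^ru(x_l)+(r-1)v(\xi).
\]
Dividing by $w_a(\xi)$ will make the error for each term proportional to $q_a$. This is what allows arbitrarily many almost deterministic terms.

\begin{lemma}[Products of Weights]\label{lem:products}
For every integer $b\ge3$ there is a space $V$ of bounded functions, of dimension at most $Cb^{\kappa-1}(\log b)^k$, such that $\dist(f_{\mathbf x},V)\le e^{-b}$ for all tuples $\mathbf x$ of length $r\le b$.
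\end{lemma}

\begin{proof}
Call $\mathbf x$ \emph{relevant} if $\|f_{\mathbf x}\|>e^{-b}$. The other tuples are approximated by $0$.

\emph{Step 1: The range.} Let $\mathbf x$ be relevant. By (ii), some coordinate $j$ has $u_j(\mathbf x)\le Cb$. Then $v_j(x_l)\le Cb$ for every $l$, and (iv) gives $v_i(x_l)\le e^{Cb}$ for all $i$ and $l$. Together with (i), this shows that every coordinate of $u(\mathbf x)$ lies in $\{0\}\cup[c,e^{Cb}]$.

\emph{Step 2: Counting dyadic boxes.} The \emph{type} of a nonnegative vector is obtained by rounding each nonzero coordinate up to an integer power of $2$. We count the types of $u(\mathbf x)$, for relevant $\mathbf x$, in two ways.

By Step 1, each coordinate has $O(b)$ possible rounded values, and some coordinate has only $O(\log b)$. So there are $O(b^{k-1}\log b)$ types.

For the second count, let $u^+$ be the value of $u$ at the largest positive entry of $\mathbf x$, and let $u^-$ be its value at the most negative entry. Use the zero vector if there is no such entry. Let $u^0=v(\xi)$ if $r\ge2$, and $u^0=0$ otherwise. By (i), the coordinatewise maximum $\bar u$ of $u^+,u^-,u^0$ satisfies
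\[
\bar u\le u(\mathbf x)\le2b\,\bar u .
\]
The possible types of $u^+$ form a chain in the coordinatewise order, and each coordinate takes $O(b)$ values. So this chain has $O(b)$ elements, and the same holds for $u^-$. Rounding commutes with maxima, so $\bar u$ has $O(b^2)$ types. Therefore $u(\mathbf x)$ has $O(b^2(\log b)^k)$ types.

\emph{Step 3: One box.} Let $y>0$, $s\in(y/2,y]$ and $\beta\ge0$. The series
\[
e^{-\beta s}=e^{-\beta y}\sum_{l\ge0}\frac{(\beta y)^l}{l!}\Big(1-\frac sy\Big)^l
\]
has partial sums in $[0,1]$, and its terms with $l\ge m$ add up to at most $2^{-m}$. Apply this to each nonzero coordinate of $u(\mathbf x)$. If $u(\mathbf x)$ has type $(y_1,\dots,y_k)$, then $f_{\mathbf x}$ is within $k2^{-m}$ of the span of the $m^k$ bounded functions
\[
\prod_{i=1}^ke^{-\alpha_iy_i}(\alpha_iy_i)^{l_i},\qquad 0\le l_i<m,
\]
where $0^0=1$. Choose $m=O(b)$ with $k2^{-m}\le e^{-b}$, and let $V$ be the sum of these spans over all types. The dimension bound follows, since $k+\min\{k-1,2\}=\kappa-1$.
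\end{proof}

Let $\phi_a$ be the characteristic function of $W-M$, where $W\sim P_a$.

\begin{lemma}[Powers of the Characteristic Function]\label{lem:powers}
For every integer $d\ge3$ there is a space $V$ of bounded functions, of dimension at most $Cd^{\kappa-1}(\log d)^k$, with the following property. For all $t\in\R$ and $j\in[d]$, the function
\[
g_{j,t}(a)=\big(\phi_a(t)^j-1\big)/w_a(\xi)
\]
satisfies $\|g_{j,t}\|\le Cd$ and $\dist(g_{j,t},V)\le16^{-d}$.
\end{lemma}

\begin{proof}
The norm bound follows from $|\phi_a(t)^j-1|\le2jq_a$ and \eqref{eq:q}. Put $G(t)=\sum_{x\ne0}w_a(x)e^{\ii tx}$ and $Z=1+G(0)\in[1,1/p]$. Then
\[
\phi_a(t)^j-1=Z^{-j}\big[(1+G(t))^j-(1+G(0))^j\big].
\]
The bracket has modulus at most $2jp^{-j}G(0)\le C^dw_a(\xi)$. With $y=1-p-pG(0)\in[0,1-p]$, we have
\[
Z^{-j}=p^j\sum_{l\ge0}\binom{l+j-1}{l}y^l .
\]
At $y=1-p/2$ this series equals $2^j$. So for $y\le 1-p$, its terms with $l\ge m$ add up to at most $2^j\big(\frac{1-p}{1-p/2}\big)^m$. Truncating at a suitable $m=O(d)$ therefore gives
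\[
\big|g_{j,t}(a)-\Pi_j(G(t),G(0))/w_a(\xi)\big|\le\tfrac12\,16^{-d}.
\]
Here $\Pi_j$ is a polynomial that does not depend on $a$. It has no constant term, its degree is at most $m+d$, and the absolute values of its coefficients sum to $e^{O(d)}$.

Take $V$ from Lemma \ref{lem:products}, with $b\ge m+d$. A monomial of degree $r\ge1$ in $G(t)$ and $G(0)$, divided by $w_a(\xi)$, is a sum of the functions $f_{\mathbf x}$ over all tuples of length $r$, with coefficients of modulus one. By (iii), $\|f_{\mathbf x}\|\le\prod_lCx_l^{-4}$, so the sum converges absolutely. Moreover,
\[
\dist(f_{\mathbf x},V)\le\min\{e^{-b},\|f_{\mathbf x}\|\}\le e^{-b/2}\prod_l\sqrt C\,x_l^{-2}.
\]
Summing over tuples and monomials shows that $\Pi_j(G(t),G(0))/w_a(\xi)$ is within $e^{O(d)-b/2}$ of $V$. The constant in $O(d)$ does not depend on $b$. Some $b=O(d)$ makes this at most $\frac12 16^{-d}$.
\end{proof}

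\subsection{Covering SIIERVs}

The characteristic function of a term may vanish, so we cannot always take its logarithm. The next lemma handles both possibilities.

\begin{lemma}[Power Sums Control Products]\label{lem:newton}
Let $\zeta,z_1,\dots,z_m,z_1',\dots,z_m'$ lie in the closed unit disc, with all $z_i$ and $z_i'$ within $1/8$ of $\zeta$. Put $s=\sum_i(|z_i-\zeta|+|z_i'-\zeta|)$. If $|\sum_iz_i^j-\sum_i(z_i')^j|\le\eta$ for all $j\in[d]$, then
\[
\Big|\prod_iz_i-\prod_iz_i'\Big|\le2\cdot8^d\eta+(1+8s)2^{-d}.
\]
\end{lemma}

\begin{proof}
Suppose first that $|\zeta|\ge1/4$. The numbers $y_i=z_i/\zeta-1$ and $y_i'=z_i'/\zeta-1$ have modulus at most $1/2$, and their moduli sum to at most $4s$. By the binomial theorem, their $j$-th power sums differ by at most $8^j\eta$ for $j\le d$. The Taylor series of the logarithm gives
\[
\Big|\sum_i\log(1+y_i)-\sum_i\log(1+y_i')\Big|\le2\cdot8^d\eta+8s2^{-d}.
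\]
Adding $m\log\zeta$ to the two sums gives logarithms of the two products. These lie in the closed left half-plane, where the exponential function is $1$-Lipschitz.

Now suppose that $|\zeta|<1/4$, so that all the numbers have modulus at most $1/2$. If $m>d$, both products have modulus at most $2^{-d-1}$. If $m\le d$, then $\prod_iz_i$ is the coefficient of $x^m$ in $\prod_i(1+xz_i)$. It is therefore also the coefficient of $x^m$ in $e^{g(x)}$, where
\[
g(x)=\sum_{j=1}^m\frac{(-1)^{j-1}x^j}{j}\sum_iz_i^j .
\]
Define $\tilde g$ in the same way from the $z_i'$. On $|x|=1$ we have $|g|,|\tilde g|\le m\log2$ and $|g-\tilde g|\le m\eta$. Cauchy's estimate bounds the difference of the two coefficients by $2^mm\eta\le4^d\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
We attach a \emph{record} to every sum $X=\sum_iX_i$, with $X_i\sim P_{a_i}$, so that sums with the same record are within distance $\eps$. It then suffices to count the records. Let $\eps'=\eps/(3C_K)$, with $C_K\ge1$ from Lemma \ref{lem:regular}. Call $X$ \emph{dense} if $\sigma\ge1/\eps'$, and \emph{sparse} otherwise.

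\paragraph{Dense Case.}
Put $\sigma_j=(1+\eps')^j/\eps'$. Record the index $j\ge0$ with $\sigma_j\le\sigma<\sigma_{j+1}$, and the integer $\lfloor\mu/(\eps'\sigma_j)\rfloor$. By Lemma \ref{lem:regular}(c), sums with the same record are within $3C_K\eps'=\eps$.

We have $|\mu|\le Cn$ and $\sigma_j\le C\sqrt n$. So there are $O(n(1+\eps')^{-j})$ records with index $j$, and $O(n/\eps)$ in total. Under \eqref{eq:var}, the sum has at most $\sigma^2/\gamma$ terms, so $|\mu|\le C\sigma_j^2$. There are then $O(\sigma_j/\eps)$ records with index $j$, and $O(\sqrt n/\eps^2)$ in total.

\paragraph{Sparse Case.}
By Lemma \ref{lem:regular}(a), $\sum_iq_{a_i}\le\lambda_*:=2/\eps'^2$. Split each chart into \emph{cells}. The \emph{light} cell consists of the parameters with $q_a\le1/16$. The rest of the chart is divided into \emph{heavy} cells, in each of which the laws have $\ell_1$-diameter at most $1/8$. By \eqref{eq:abs} the laws are uniformly tight, so finitely many cells suffice. Their number does not depend on $n$ or $\eps$.

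Let $d\ge\ell$ be an integer to be chosen, and let $V$ be the space that Lemma \ref{lem:powers} assigns to the chart. For each cell, define a linear functional on $V$ by
\[
\Gamma(f)=\sum_{i:\ a_i\text{ in the cell}}w_{a_i}(\xi)f(a_i).
\]
By \eqref{eq:q}, $\|\Gamma\|\le\lambda_*/p$. By the usual volume argument, the ball of this radius in the dual of $V$ can be partitioned into at most
\[
(1+4\cdot16^d\lambda_*/p)^{2\dim V}\le\exp\big(Cd^{\kappa}(\log d)^k\big)
\]
parts of diameter at most $16^{-d}$. The record of $X$ consists of:
\begin{enumerate}
\item the sum $S$ of the modes of its terms, as assigned by their charts;
\item the number of terms in each heavy cell, which is at most $16\lambda_*$;
\item for each cell, the part that contains $\Gamma$.
\end{enumerate}

Let $X$ and $X'$ have the same record, and let $a_i'$ be the parameters of $X'$. Fix a cell and a frequency $t$. Replace $g_{j,t}$ by its approximation in $V$, which has norm at most $Cd$. For $j\in[d]$ this gives
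\[
\Big|\sum_i(\phi_{a_i}(t)^j-1)-\sum_i(\phi_{a_i'}(t)^j-1)\Big|\le C(d+\lambda_*)16^{-d},
\]
where the sums run over the terms in the cell.

We now apply Lemma \ref{lem:newton}. In a heavy cell the two lists have the same length, and we take $\zeta=\phi_a(t)$ for any $a$ in the cell. In a light cell we pad the shorter list with ones and take $\zeta=1$, using $|\phi_a(t)-1|\le2q_a\le1/8$. In both cases $s\le4\lambda_*$. Multiplying over the finitely many cells, and by $e^{\ii tS}$, we obtain
\[
\sup_t|\phi_X(t)-\phi_{X'}(t)|\le C(d+\lambda_*)2^{-d}.
\]
By Fourier inversion, the same bound holds for $|\Pr[X=x]-\Pr[X'=x]|$ at every $x$.

Regularity gives $\E|X-S|\le K\lambda_*$, and likewise for $X'$. So each sum has mass at most $\eps/2$ at distance more than $2K\lambda_*/\eps$ from $S$. Hence
\[
\tv(X,X')\le\eps/2+C\eps^{-3}(d+\eps^{-2})2^{-d},
\]
which is at most $\eps$ for some $d=O(\ell)$.

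The integer $S$ takes $O(n)$ values, so there are at most $n\exp(C\ell^\kappa(\log\ell)^k)$ sparse records. Under \eqref{eq:var}, a sparse sum has $O(\eps^{-2})$ terms, so $S$ takes $O(\eps^{-2})$ values and the factor $n$ disappears.
\end{proof}

\subsection{A Family That Attains the Exponent}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $r=\min\{k-1,2\}$, so that $\kappa=k+r+1$, and let $\cA=[1,1.1]\times[0,1]^{k-1}$. Call the coordinates $1,\dots,k-r$ \emph{slow}. If $r\ge1$, call coordinate $k$ \emph{right-fast}. If $r=2$, call coordinate $k-1$ \emph{left-fast}.

We define $T$ in stages $s=s_0,s_0+1,\dots$, where $s_0$ is large in terms of $k$. Asymptotic notation refers to $s\to\infty$ and is uniform in $a\in\cA$. At stage $s$ we write
\[
h=4^s,\qquad H=s^2h,\qquad t_g=e^{h+g/h}\quad(g=0,\dots,h^2-1).
\]
Note that $h^{O(h)}=e^{o(H)}$.

\paragraph{Step 1: The Family.}
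A \emph{label} is a string of integers $(g_0,g_1,\dots,g_{k-r})$ with $0\le g_j<h$ for $j\ge1$. We require $0\le g_0<h^2$ if $r\ge1$, and $g_0=0$ if $r=0$. To a label we associate the vector whose slow coordinate $j$ is
\[
c_j+\sum_{i=0}^jg_ih^{-2-i}\in[c_j,c_j+1),\qquad c_1=H,\quad c_j=s\ \text{ for }j\ge2.
\]
Its right-fast coordinate is $t_{g_0}$ and its left-fast coordinate is $0$, when these coordinates exist. List these vectors as $\tau_1,\dots,\tau_{D_+}$ in the lexicographic order of their labels. Every coordinate is nondecreasing along the list.

If $r=2$, put $D_-=h^2$, and let $\tau_{-1-g}$ have first coordinate $H$, left-fast coordinate $t_g$ and zeros elsewhere. Otherwise put $D_-=1$ and $\tau_{-1}=(H,0,\dots,0)$. Then
\[
\cU=\{\tau_i+\tau_{-j}:i\in[D_+],\ j\in[D_-]\}
\]
has $D=D_+D_-=h^{\kappa-1}$ elements.

For $-D_-\le j\le D_+$, define the breakpoints $b_j=8^h(3D^2j+j^2)$. They increase with $j$, and $b_0=0$. The number $b_i+b_j$ determines $i+j$ and $i^2+j^2$, and hence the unordered pair $\{i,j\}$. So the sums belonging to different pairs are at least $8^h$ apart.

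Let $I_s=[b_{-D_-},b_{D_+})\cap\Z$ and $I_{s_0-1}=\{0\}$. Since $|b_j|\le4D^38^h$ and $h$ quadruples at each stage, we have $I_{s-1}\subseteq[-2^h,2^h)$. Set $T(0)=0$. For $x\in I_s\setminus I_{s-1}$ and $j\ge1$, set
\[
T(x)=\tau_j\ \text{ if }b_{j-1}\le x<b_j,\qquad T(x)=\tau_{-j}\ \text{ if }b_{-j}\le x<b_{1-j}.
\]

We check the assumptions. Every coordinate of $T$ is nonnegative, and is nondecreasing in $|x|$ on each side of $0$. At stage $s$, both $|x|$ and $\|T(x)\|$ are $e^{O(h)}$, while $T_1(x)\ge H$. So, for large $s_0$,
\begin{equation}\label{eq:small}
\sum_{x\ne0}\big(x^4+\|T(x)\|^2\big)e^{-T_1(x)}\le1/10 .
\end{equation}
On the convex set $\{a\ge0:a_1\ge1\}$ we have $a\cdot T\ge T_1$. On this set, therefore, $P_a$ is unimodal with unique mode $0$, and its fourth moment and $\Cov(T)$ are uniformly bounded. The set contains $\cA_\varrho$ for $\varrho=\max_{a\in\cA}\|a\|$. The box $\cA$ is closed and path-connected, and its conical hull is polyhedral. Finally, \eqref{eq:var} holds because $P_a(0)$ and $P_a(1)$ are bounded below on $\cA$.

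\paragraph{Step 2: The Exponentials Are Far From Dependent.}
Fix a large stage $s$. We find $a^{(1)},\dots,a^{(D)}\in\cA$ such that
\begin{equation}\label{eq:indep}
\max_{u\in\cU}\Big|\sum_{l=1}^Dy_le^{-a^{(l)}\cdot u}\Big|\ge e^{-2.2H-o(H)}\|y\|_\infty\qquad\text{for all }y\in\mathbb C^D.
\end{equation}
We begin by isolating a given $u\in\cU$ with a product of Laplace transforms, one for each coordinate.

For a fast coordinate $j$, let $t=u_j$ and put
\[
F_j(y)=\frac{2t}{y+t}\prod_{t'\ne t}\frac{(y-t')(t+t')}{(y+t')(t-t')},
\]
where $t'$ ranges over the nodes $t_g$. This function equals $1$ at $t$ and vanishes at the other nodes. For every node $t''$,
\[
\prod_{t'\ne t''}\frac{t''+t'}{|t''-t'|}\le\Pi:=\prod_{m\ge1}\coth^2\frac m{2h}=e^{O(h)},
\]
because $\log\coth$ is decreasing and integrable on $(0,\infty)$. The function $F_j$ vanishes at infinity and has simple poles at the points $-t''$. Its residue $\rho_{t''}$ at $-t''$ satisfies $|\rho_{t''}|\le4t''\Pi^2$. Thus, for $y\ge0$,
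\[
F_j(y)=\sum_{t''}\frac{\rho_{t''}}{y+t''}=\int_0^\infty e^{-\beta y}\sum_{t''}\rho_{t''}e^{-\beta t''}\,d\beta .
\]
The signed measure in this integral has total variation $e^{O(h)}$. All nodes are at least $e^h$, so its part on $\beta>1$ has total variation at most $e^{O(h)-e^h}$.

For a slow coordinate $j$, let $Y_j$ be the set of the $h-1$ values obtained from $u_j$ by changing only the digit $g_j$. Put
\[
F_j(y)=\prod_{y'\in Y_j}\frac{1-e^{-(y-y')/(10h)}}{1-e^{-(u_j-y')/(10h)}} .
\]
Each denominator has modulus at least $h^{-O(1)}$. So $F_j$ is a combination of the functions $e^{-\beta y}$ with $\beta\in[0,0.1]$, and the absolute values of its coefficients sum to at most $h^{O(h)}e^{(u_j+1)/10}$. For $j=1$ we multiply $F_1$ by $e^{u_1-y}$, which moves the range of $\beta$ to $[1,1.1]$. Since $u_1<2H+1$, the coefficient sum is at most $e^{2.2H+o(H)}$ for $j=1$. It is $e^{o(H)}$ for the other slow coordinates.

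For $u'\in\cU$, the product $\prod_jF_j(u_j')$ equals $1$ if $u'=u$, and $0$ otherwise. Indeed, let $u'\ne u$. Either a fast coordinate differs, or the two labels first differ at a digit $g_j$ with $j\ge1$. In the second case $u_j'\in Y_j$.

Take the product of the $k$ measures and restrict it to $\cA$. We obtain a signed measure $\nu_u$ on $\cA$, of total variation at most $e^{2.2H+o(H)}$, such that
\[
\Big|\int e^{-a\cdot u'}\,d\nu_u(a)-\mathbf 1\{u'=u\}\Big|\le e^{O(H)-e^h}\le\frac1{2D}\qquad(u'\in\cU).
\]
Now let $f(a)=\sum_{u\in\cU}x_ue^{-a\cdot u}$. Integrating $f$ against the measure $\nu_u$ for which $|x_u|$ is largest gives
\[
\sup_{\cA}|f|\ge e^{-2.2H-o(H)}\|x\|_\infty .
\]
In particular, the $D$ exponentials are linearly independent on $\cA$. Choose the points $a^{(l)}\in\cA$ to maximize the absolute value of the determinant of $(e^{-a^{(l)}\cdot u})_{l,u}$. By Cramer's rule, $\sup_\cA|f|\le D\max_l|f(a^{(l)})|$ for every such $f$. So all entries of the inverse matrix have modulus at most $e^{2.2H+o(H)}$. Applying this to the transpose gives \eqref{eq:indep}.

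\paragraph{Step 3: Reading the Exponentials at Low Frequencies.}
We work in the algebra of absolutely summable Laurent series on $|z|=1$. The norm is the $\ell_1$-norm of the coefficients, and error terms for series are measured in this norm. Write
\[
W_a(z)=\sum_xe^{-a\cdot T(x)}z^x=J_a(z)+G_a(z)+R_a(z),
\]
where the three parts are the sums over $I_{s-1}$, $I_s\setminus I_{s-1}$ and $\Z\setminus I_s$. By \eqref{eq:small}, and because $H$ at least quadruples at each stage,
\[
\|J_a-1\|\le1/10,\qquad\|G_a\|\le e^{-H+o(H)},\qquad\|R_a\|\le e^{-4H+o(H)}.
\]
Let $\cL_a=\log W_a-\log W_a(1)$, with principal logarithms. Then $\cL_a(e^{\ii t})$ is a logarithm of the characteristic function of $P_a$, and
\begin{align}
(1-z)^2\cL_a={}&(1-z)^2\big(\log J_a-\log W_a(1)\big)+(1-z)J_a^{-1}\cdot(1-z)G_a\notag\\
&-\tfrac12J_a^{-2}\big((1-z)G_a\big)^2+O\big(e^{-3H+o(H)}\big).\label{eq:expand}
\end{align}

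The coefficients of $G_a$ are piecewise constant. Put $e_j=e^{-a\cdot\tau_j}$, with $e_{D_++1}=e_{-D_--1}=0$. Then $(1-z)G_a$ equals $\sum_{j\ne0}\Delta_jz^{b_j}$ plus two monomials with exponents in $[-2^h,2^h]$, where
\[
\Delta_j=e_{j+1}-e_j,\qquad\Delta_{-j}=e_{-j}-e_{-j-1}\qquad(j\ge1).
\]
Expand $\log J_a$, $J_a^{-1}$ and $J_a^{-2}$ in powers of $J_a-1$. Truncating at degree $4H$ shows that each is within $O(e^{-4H})$ of a series of norm $O(1)$ whose exponents have absolute value at most $4H2^h$.

Fix $i,j\ge1$ and put $y=b_i+b_{-j}$. One of the terms obtained by multiplying out \eqref{eq:expand} is
\[
-\Delta_i\Delta_{-j}\,z^yJ_a^{-2}.
\]
After truncation, every other term has its exponents within $O(H2^h)$ of a different sum $b_{i'}+b_{j'}$, where $i'$ or $j'$ may be zero. These exponents are at distance at least $8^h/2$ from $y$, and these terms have total norm $O(1)$.

We remove them with a filter. Let $\Theta$ be the sum of $4H$ independent variables uniform on $[-4^{-h},4^{-h}]$. Then $|\Theta|\le t_*:=4H4^{-h}$, and
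\[
\big|\E e^{\ii x\Theta}\big|=\Big|\frac{\sin(x/4^h)}{x/4^h}\Big|^{4H}\le e^{-4H}\qquad\text{for }|x|\ge8^h/2 .
\]
Define $\Psi_{i,j}(f)=\E\big[e^{-\ii y\Theta}(1-e^{\ii\Theta})^2f(e^{\ii\Theta})\big]$ and $\omega_a=\E\big[J_a(e^{\ii\Theta})^{-2}\big]$. We have shown that
\[
\Psi_{i,j}(\cL_a)=-\omega_a\Delta_i\Delta_{-j}+O\big(e^{-3H+o(H)}\big).
\]
The number $\omega_a$ does not depend on $i$ or $j$, and $|\omega_a-1|\le0.9^{-2}-1<1/4$.

For $u=\tau_i+\tau_{-j}$, put $\Psi_u=\sum_{i'\ge i,\,j'\ge j}\Psi_{i',j'}$. The differences telescope, and we get
\begin{equation}\label{eq:read}
\Psi_u(\cL_a)=\omega_ae^{-a\cdot u}+O\big(e^{-3H+o(H)}\big),\qquad
|\Psi_u(f)|\le4D\sup_{|t|\le t_*}|f(e^{\ii t})| .
\end{equation}

\paragraph{Step 4: The Packing.}
For $m\in\{1,\dots,2^h\}^D$, let $X_m$ be the sum that has $m_l$ terms with law $P_{a^{(l)}}$ for each $l$. It has at most $D2^h$ terms. Its characteristic function is $\exp(f_m(e^{\ii t}))$, where $f_m=\sum_lm_l\cL_{a^{(l)}}$.

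Let $m\ne m'$. Apply \eqref{eq:indep} with $y_l=(m_l-m_l')\omega_{a^{(l)}}$, and use \eqref{eq:read}. The errors add up to at most $D2^he^{-3H+o(H)}$, which is negligible. Hence
\[
\sup_{|t|\le t_*}|f_m(e^{\ii t})-f_{m'}(e^{\ii t})|\ge e^{-2.2H-o(H)} .
\]
By \eqref{eq:small}, $|\cL_a(e^{\ii t})|=O(|t|)$. So both $f_m$ and $f_{m'}$ are $O(D2^ht_*)=o(1)$ on this range, and exponentiating shrinks their difference by a factor of at most $2$. Characteristic functions differ by at most twice the total variation distance. Therefore $\tv(X_m,X_{m'})>2e^{-3H}$ for large $s$.

Given a small $\eps$, use the largest stage with $3H\le\ell$. Then $h=\Theta(\ell/(\log\ell)^2)$ and $D2^h\le1/\eps\le n$. The $2^{hD}=2^{h^\kappa}$ sums $X_m$ belong to $\cS_n(\cA)$ and are pairwise more than $2\eps$ apart. Every $\eps$-cover needs a separate element for each of them.
\end{proof}

\begin{remark}[The Covariance Bound Cannot Be Dropped]
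Take $k=2$ and modify each stage as follows. Let $D_+=D=2^{h/4}$ and $\tau_{g+1}=(H,t_0e^{g/h})$ for $0\le g<D$, where $t_0\ge e^h$ exceeds all earlier nodes. Omit $\|T(x)\|^2$ from \eqref{eq:small}. Every assumption except the covariance bound still holds. In Step 2 take $Y_1=\emptyset$, and note that $\Pi$ does not depend on the number of nodes. The remaining estimates use only that $D=e^{O(h)}$, $I_{s-1}\subseteq[-2^h,2^h)$ and $D2^ht_*=o(1)$, and these remain true. The logarithm of the cover size is then at least $hD=\exp(\Omega(\ell/(\log\ell)^2))$, which exceeds every power of $\ell$.
\end{remark}

\appendix

\section{General Tools}\label{app:tools}

We quote two results about a sum $X=\sum_iX_i$ of independent integer random variables with mean $\mu$ and variance $\sigma^2>0$. Both are also stated in Appendix A of \cite{KSZ22}. The first is \cite[Corollary 1.6]{MR07}:
\begin{equation}\label{eq:MR}
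\tv(X,X+1)\le\sqrt{2/\pi}\,\Big(\tfrac14+\sum_i\big(1-\tv(X_i,X_i+1)\big)\Big)^{-1/2}.
\end{equation}
The second is \cite[Theorem 7.4]{CGS11}. Let $Z$ be a normal variable with mean $\mu$ and variance $\sigma^2$, rounded to the nearest integer. Put $\beta=\sum_i\E|X_i-\E X_i|^3$ and $\Delta=\max_i\tv(X-X_i,X-X_i+1)$. Then, with an absolute constant,
\begin{equation}\label{eq:CGS}
\tv(X,Z)=O\big((1+\beta/\sigma^2)(\Delta+1/\sigma)\big).
\end{equation}

\begin{lemma}\label{lem:mode}
Let $W\sim P$ be unimodal with mode $M$ and fourth central moment at most $B$, where $B\ge1$. Then $P(M)\ge p:=1/(7B^{1/4})$ and $\E(W-M)^4\le B':=16B/p$. If also $\Var(W)\ge\gamma$, then $P$ is $(B'/\gamma)^2$-regular.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, at least $3/4$ of the mass lies within $2B^{1/4}$ of the mean. This range contains at most $5B^{1/4}$ integers, so $P(M)\ge p$. Hence $(M-\E W)^4\le B/p$, and $\E(W-M)^4\le8B+8B/p\le B'$. Finally, the Cauchy--Schwarz inequality gives $\gamma^2\le(\E(W-M)^2)^2\le qB'$, so $B'\le(B'/\gamma)^2q$.
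\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Let $W\sim P$ be one of the terms, with mode $M$. Since $W-M$ is an integer, $\E|W-M|^j\le Kq$ for $1\le j\le4$. Hence $\E|W-\E W|^j\le2^jKq$.

(a) We have $\Var(W)\le\E(W-M)^2\le Kq$. For an independent copy $W'$, we have $\Var(W)\ge\frac12\Pr[W\ne W']\ge q/2$. Summing gives the first claim. The second follows from $\E(X-\mu)^4\le3\sigma^4+16K\lambda$.

(b) Let $\nu(x)=\min\{P(x),P(x+1)\}$. By unimodality, $\sum_x\nu(x)=q$. Also $P(x)\ge(\nu(x)+\nu(x-1))/2$. So $P$ has a mixture component of weight $q$ that is a convolution with the uniform law on $\{0,1\}$. For $|t|\le\pi$ this gives
\[
|\phi_W(t)|\le1-q+q\cos(t/2)\le1-qt^2/\pi^2 .
\]
Multiply over the terms and use $\lambda\ge\sigma^2/K$.

(c) The identity $\sum_x\nu(x)=q$ says that $\tv(W,W+1)=1-q$. Since $\frac14+\lambda-q_i\ge\lambda/4$, inequality \eqref{eq:MR} gives $\Delta\le2/\sqrt\lambda\le2\sqrt K/\sigma$. Also $\beta\le8K\lambda\le16K\sigma^2$. By \eqref{eq:CGS}, $X$ is within $O(K^{3/2}/\sigma)$ of its rounded normal, and similarly for $X'$. The two normal laws are within $O((|\mu-\mu'|+|\sigma-\sigma'|)/\min\{\sigma,\sigma'\})$ of each other, and rounding does not increase the distance.
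\end{proof}

\section{The Proofs of Theorems \ref{thm:warmlearn} and \ref{thm:warmcover} (Regular Sums)}\label{app:warm}

All constants in this appendix are absolute.

\begin{proof}[Proof of Theorem \ref{thm:warmlearn}]
For independent samples $X,X'$, the variable $1+(X-X')^2/2$ has mean $\bar\sigma^2$. By Lemma \ref{lem:regular}(a), its variance is $O(K\bar\sigma^4)$. A median of means, using $O(K\log(1/\delta))$ samples, therefore gives a number $s\in[\bar\sigma,2\bar\sigma]$ with probability at least $1-\delta/2$. Condition on this event, and put
\[
\omega=\min\{1,\ C_0\sqrt{K\log(K/\eps)}/s\}
\]
for a large constant $C_0$. Note that $\omega s\ge1$.

If $\omega=1$, let $g$ be the point mass at $0$. Otherwise let $g$ be the de la Vall\'ee Poussin kernel
\[
g(x)=\frac{2(\cos(\omega x/2)-\cos(\omega x))}{\pi\omega x^2},\qquad g(0)=\frac{3\omega}{4\pi}.
\]
Its Fourier transform on $[-\pi,\pi]$ equals $1$ for $|t|\le\omega/2$, vanishes for $|t|\ge\omega$, and is linear in between. In both cases $|g(x)|\le C\omega/(1+\omega^2x^2)$. Hence $\|g\|_1=O(1)$, $\sum_xg(x)^2=O(\omega)$ and $\sum_xx^2g(x)^2=O(1/\omega)$. The estimate $\widehat P$ is the convolution of $g$ with the empirical distribution of $m$ fresh samples.

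\emph{Fluctuation.} Let $\psi(x)=1+(x-\mu)^2/s^2$. By the Cauchy--Schwarz inequality,
\[
\E\|\widehat P-g*P\|_1\le\sum_x\sqrt{\frac{(g^2*P)(x)}m}
\le\Big(\frac1m\sum_x\frac1{\psi(x)}\sum_x\psi(x)(g^2*P)(x)\Big)^{1/2}.
\]
The two sums on the right are $O(s)$ and $O(\omega+1/(\omega s^2))=O(\omega)$. So the expectation is $O(\sqrt{s\omega/m})$, which is at most $\eps/3$ for $m$ as in \eqref{eq:samples}. Changing one sample changes the norm by $O(1/m)$. By McDiarmid's inequality, the norm is at most $2\eps/3$ with probability at least $1-\delta/2$.

\emph{Bias.} Let $f=P-g*P$. If $\omega=1$, then $f=0$. Otherwise $s>C_0$, so $\sigma\ge s/4$. Parseval's identity and Lemma \ref{lem:regular}(b) give
\[
\|f\|_2^2\le C(\sqrt K/s)\,e^{-cs^2\omega^2/K}=C(\sqrt K/s)(\eps/K)^{cC_0^2}.
\]
By Chebyshev's inequality and the decay of $g$, the sum of $|f(x)|$ over $|x-\mu|>2R$ is $O(s^2/R^2+1/(\omega R))$. This is at most $\eps/6$ for some $R=O(s/\eps)$. The remaining points contribute at most $\sqrt{4R+1}\,\|f\|_2$, which is at most $\eps/6$ when $C_0$ is large.
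\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:warmcover}]
Group the sums by the index $j\ge0$ with $2^j\le\bar\sigma<2^{j+1}$, and by $\lfloor\mu/2^j\rfloor$. Since $|\mu|\le(L+K)n$ and $\bar\sigma^2\le1+Kn$, there are $O((L+K)n)$ groups.

Fix a group. By Lemma \ref{lem:regular}(a) and Markov's inequality, one interval of $Q=\lceil C2^j(K/\eps)^{1/4}\rceil$ integers carries all but $\eps/4$ of the mass of every sum in the group. Reduce the sums modulo $Q$ into this interval. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\tv(X,X')\le\frac\eps2+\frac12\Big(\sum_{-Q/2<r\le Q/2}\big|\phi_X(2\pi r/Q)-\phi_{X'}(2\pi r/Q)\big|^2\Big)^{1/2}.
\]
If $j\ge1$, then $\sigma\ge2^{j-1}$, and Lemma \ref{lem:regular}(b) gives $|\phi_X(2\pi r/Q)|\le\exp(-cr^2\eps^{1/2}K^{-3/2})$. So the terms with
\[
|r|>r_0:=CK^{3/4}\eps^{-1/4}\sqrt{\log(K/\eps)}
\]
contribute at most $\eps^2/2$ to the sum. If $j=0$, there are no such terms.

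Subdivide the group according to the real and imaginary parts of the remaining coefficients, rounded to multiples of $\eps/(10r_0)$. Each part has diameter at most $\eps$. There are $\exp(O(r_0\log(r_0/\eps)))=\exp(O(K\eps^{-1/4}\ell^{3/2}))$ parts.
\end{proof}

\section{The Proof of Theorem \ref{thm:learn} (Proper Learning)}\label{app:learn}

The statements about $K$ follow from \eqref{eq:q} and Lemma \ref{lem:mode}. We construct the net, then a cover, and then select a hypothesis. We obtain error $O(\eps)$ from an $(\eps/n)$-net. Rescaling $\eps$ by a constant gives the theorem.

\paragraph{Step 1: Small Nets Exist.}
Let $\eta\in(0,1)$ and fix a chart. Cap each $\alpha_j$ at $c^{-1}\log(1/\eta)$, with $c$ from Lemma \ref{lem:charts}(i), and round it down to a multiple of $\eta^{3/2}$. There are $O(\eta^{-2k})$ outcomes.

Let $a$ and $a'$ have the same outcome, and fix $x\ne0$. Either both $w_a(x)$ and $w_{a'}(x)$ are at most $\eta$, or part (iv) of that lemma gives $v_j(x)\le C\eta^{-1/2}$ for all $j$. In the second case, capping and rounding change each factor $e^{-\alpha_jv_j(x)}$ by $O(\eta)$. In both cases, using (iii),
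\[
|w_a(x)-w_{a'}(x)|\le C\min\{\eta,x^{-4}\}\le C\sqrt\eta\,x^{-2}.
\]
The normalizing constants are at least $1$, so $\tv(P_a,P_{a'})=O(\sqrt\eta)$. Take $\eta=c(\eps/n)^2$ and keep one parameter for each outcome that occurs.

From now on $\cB$ is any $(\eps/n)$-net. Every member of $\cS_n(\cA)$ is within $\eps$ of a member of $\cS_n(\cB)$, so it suffices to cover $\cS_n(\cB)$. The mass function of a sum in this class can be computed to $\ell_1$-accuracy $\eta$ in time $\poly(n/\eta)$. To do so, condition each term on $|x|\le Cn/\eta$ and convolve.

\paragraph{Step 2: Sums with $\sigma>1/\eps$.}
Round the mean and the variance of each $P_b$, $b\in\cB$, down to multiples of $1/n$. To a sum attach a triple: its number of terms, the total of its rounded means, and the total of its rounded variances. There are $O(n^5)$ triples. Dynamic programming over the number of terms finds one sum for each attainable triple in time $|\cB|\poly(n)$. Two sums with the same triple have means within $1$ and variances within $1$. By Lemma \ref{lem:regular}(c), the resulting list $\cC_{\rm dense}$ covers all sums with $\sigma>1/\eps$ to within $O(\eps)$.

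\paragraph{Step 3: The Other Sums Need Few Distinct Parameters.}
We claim that a sum in $\cS_n(\cB)$ with $\sigma\le1/\eps$ is within $O(\eps)$ of a sum in $\cS_n(\cB)$ with at most $J=O(\eps^{-5})$ distinct parameters.

We have $\sum_iq_i\le2\eps^{-2}$, so at most $2\eps^{-5}$ terms have $q_i>\eps^3$. Keep these terms. Group the others by their mode $M$, which gives $O(1)$ groups, and fix one group. Let $\nu_i$ be the law of $X_i-M$ with its atom at $0$ deleted, and put $R=\lceil1/\eps\rceil$. Consider the vectors
\[
\big(1,\ q_i,\ (\nu_i(x))_{0<|x|\le R}\big)\in\R^{2R+2}.
\]
By Carath\'eodory's theorem, their sum is a nonnegative combination of at most $2R+2$ of them. Round each coefficient up or down so that the total, which is an integer, is preserved. Use the rounded coefficients as the multiplicities of a new group with the same number of terms.

The rounding changes $\sum_iq_i$ by $O(R\eps^3)=O(\eps^2)$. It changes the restriction of $\sum_i\nu_i$ to $[-R,R]$ by $O(\eps^2)$ in $\ell_1$. By regularity, the mass of $\sum_i\nu_i$ outside $[-R,R]$ is at most $KR^{-4}\sum_iq_i=O(\eps^2)$, for both the old and the new group.

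Now use Le Cam's coupling \cite{LeC60}. The variable $X_i-M$ consists of a $\mathrm{Bernoulli}(q_i)$ number of jumps with law $\nu_i/q_i$. Replacing that number by a $\mathrm{Poisson}(q_i)$ number costs at most $q_i^2$ in total variation. So, in either group, $\sum_i(X_i-M)$ is within $\sum_iq_i^2=O(\eps)$ of the compound Poisson law with jump measure $\sum_i\nu_i$. Two compound Poisson laws differ by at most the $\ell_1$-distance between their jump measures, as one sees by coupling the common jumps. This proves the claim.

\paragraph{Step 4: Building the Cover.}
Put $\eta=\eps/J$, and let $\cC_0$ contain only the empty sum. For $j=1,\dots,J$, form all candidates with at most $n$ terms that arise by adding to a member of $\cC_{j-1}$ some number of copies, possibly zero, of one $P_b$ with $b\in\cB$. Scan the candidates, computing distances to accuracy $\eta$. Discard a candidate if its computed distance to a retained candidate with the same number of terms is at most $3\eta$. The retained candidates form $\cC_j$.

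Retained candidates with the same number of terms are more than $\eta$ apart. Since $\log(1/\eta)=O(\ell)$, Theorem \ref{thm:cover} gives
\[
|\cC_j|\le(n+1)\,N(\cS_n(\cA),\eta)\le n^2\exp\big(C\ell^\kappa(\log\ell)^k\big).
\]
Every discarded candidate is within $4\eta$ of a retained one. By induction on $j$, every sum in $\cS_n(\cB)$ with at most $j$ distinct parameters is within $4j\eta$ of a member of $\cC_j$ with the same number of terms. Hence $\cC=\cC_J\cup\cC_{\rm dense}$ is a proper $O(\eps)$-cover of $\cS_n(\cA)$. It is built in time $|\cB|\poly(n)\exp(C\ell^\kappa(\log\ell)^k)$.

\paragraph{Step 5: Selecting the Hypothesis.}
Run the estimator of Theorem \ref{thm:warmlearn} to obtain $\widehat P$. This is the only step that uses samples. By Markov's inequality, the interval $I=[-Cn/\eps,Cn/\eps]$ carries all but $\eps$ of the mass of every member of $\cS_n(\cA)$. Output a $Q\in\cC$ that minimizes $\sum_{x\in I}|Q(x)-\widehat P(x)|$ to within $\eps$.

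With probability at least $1-\delta$, we have $\|\widehat P-P\|_1\le\eps$. The minimum is then $O(\eps)$, because $\cC$ is an $O(\eps)$-cover. The triangle inequality gives $\tv(P,Q)=O(\eps)$. The selection takes time $|\cC|\poly(n,m)$, which completes the proof. \qed

\end{document}
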